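# Sample-Path Conservation Laws and Klimov's Problem; an Approximate Schrage Theorem for Markovian Jobs

Claude

*Autonomous unpublished manuscript*

Conservation laws explain why index rules minimize the mean length of a single-server queue with Poisson arrivals. We show that, once the index rule is modified, they control the queue length on sample paths, for arbitrary exogenous arrivals. The model is Klimov's network with finitely many classes, in discrete time with unit service steps. We give an online policy whose queue length $N(t)$ exceeds $C(N^u(t)+x)$ with probability at most $e^{-x}$. Here $u$ is any nonanticipative policy run on the same jobs, even one that knows all future arrivals, and $C$ is an absolute constant. The policy therefore approximately minimizes the tail, every moment and the peak of the queue length at once. The factor $C$ on $N^u(t)$ can be replaced by $1+\varepsilon$, at the price of an additive term logarithmic in the largest rank (reciprocal index). A simpler policy gives this second bound for general holding costs. We also show that no static-priority rule gives the first bound, and that the additive terms cannot be removed.

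## 1. Introduction

The achievable region method replaces a scheduling problem by a mathematical program over vectors of expected performance. Bertsimas and Niño-Mora (1996) showed that when these vectors satisfy generalized conservation laws, the program is solved by an adaptive greedy algorithm and an index rule is optimal. For a queue with feedback this recovers the theorem of Klimov (1974). Their laws concern expectations, and they rest on the branching structure of Poisson arrivals. They say nothing about how often the queue is long, or about other arrival streams.

Much more is true when job sizes are known. Schrage (1968) proved that serving the job with least remaining work leaves no more jobs in the system than any other policy, at every time and for every arrival sequence. That one statement settles means, moments, tails and buffer sizes together. We ask how much of it survives in the following model.

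*Klimov's problem with arbitrary arrivals.* There is a finite set of job classes and a substochastic routing matrix $P$ with spectral radius less than 1. Job $j$ is released at an integer time $a_j$ in a given class, and finitely many jobs are released by any time. In slot $t$, between times $t$ and $t+1$, the server may serve one job. A served job of class $i$ moves to class $k$ with probability $p_{ik}$, and departs with the remaining probability. Thus job $j$ has a *trajectory* $X_j(0),X_j(1),\dots$, a Markov chain absorbed at a departure state $\dagger$, which advances only when the job is served. Trajectories are independent.

An *admissible* policy may idle, randomize and use the whole arrival sequence, but it sees only the transitions that have occurred. An *online* policy also does not use future arrivals. We run all policies on the same trajectories, and write $N^u(t)$ for the number of jobs present at time $t$ under $u$. The arrival sequence is deterministic. Random arrivals independent of the trajectories are covered by conditioning.

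**DEFINITION 1 (PATHWISE COMPETITIVE POLICIES).** An online policy with queue length $N(t)$ is *pathwise competitive with constant $C$* if, for every arrival sequence, every $t$ and every admissible $u$,
$$E\exp\big(N(t)/C-N^u(t)\big)\le 1. \tag{1}$$

By Markov's inequality, (1) gives $P\{N(t)>C(N^u(t)+x)\}\le e^{-x}$. *Does every network have a pathwise competitive policy, with a constant that does not depend on the network? Can it be an index rule?*

Exact results under arbitrary arrivals are known for special job models. Examples are geometric jobs without feedback (Buyukkoc, Varaiya and Walrand 1985) and sizes with decreasing hazard rate (Righter and Shanthikumar 1989). Green and Stidham (2000) developed sample-path conservation laws for scheduling and fluid systems. For general Markovian jobs, Hong and Scully (2024) bound the loss of the index rule in the steady-state mean under renewal arrivals. Their bound depends on the interarrival distribution.

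The online scheduling literature compares with a policy that knows all sizes. With no size information the best randomized ratio is logarithmic (Motwani, Phillips and Torng 1994; Becchetti and Leonardi 2004). Constant ratios are possible when sizes are known or revealed up to a bounded factor; see Becchetti et al. (2004), Azar, Leonardi and Touitou (2022), Gupta, Kumar et al. (2026) and Gupta, Kaplan et al. (2026). The closest model is that of Lindermayr et al. (2026), in which a job is a sequence of gradually revealed operations. There the ratio must grow with the number of operations. We know of no published bound like (1) for general Markovian jobs, even with Poisson arrivals.

Our results are as follows. Let $Y$ be the largest rank of a class, defined in §3.

1. Every network has a pathwise competitive policy with an absolute constant (Theorem 3). The policy uses only Klimov's indices.
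2. The same policy can be tuned so that $N(t)\le(1+\varepsilon)N^u(t)+C_\varepsilon(1+\log Y+x)$ with probability at least $1-e^{-x}$. A simpler policy gives this bound for arbitrary holding costs in $(0,1]$ (Theorem 2).
3. The tail, the moments and the peak of the queue length are approximately minimized by one policy (Corollary 1).
4. No choice of static priorities satisfies (1) with a constant independent of the network (Theorem 4). Neither the term $x$ nor, for $\varepsilon<1/5$, the term $\log Y$ can be dropped (Propositions 5 and 6).

Three ingredients come from earlier work. The identity in Lemma 1(b) is the dual equation of the adaptive greedy algorithm, in the integral form of Scully, Grosof and Harchol-Balter (2020). Ranking a job by the worst index it has shown is the prevailing charge of Weber (1992). Keeping a stack of started jobs, and charging them to unstarted ones, comes from Becchetti et al. (2004) and its successors. The main new step is an exponential bound on the work by which our policy can fall behind, taken over all scales at once (Proposition 4).

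Section 2 shows on an example why the index rule fails. Section 3 collects facts about indices, and §4 derives the conservation laws. Section 5 proves the main theorem. Section 6 gives consequences and lower bounds, and §7 lists open questions.

## 2. A queue on which the index rule falls behind

Let $x_k=8^{M-k}$ for $0\le k\le M$. Job $k\ge1$ needs $3x_{k-1}+x_k$ units of regular service, and job $0$ needs $x_0$ units. After its regular service, job $k$ departs with probability $1/2$, and otherwise needs a repair of $7x_k$ units. Jobs $0$ and $1$ arrive at $t_1=0$, and job $k+1$ arrives at $t_{k+1}=t_k+4x_{k-1}$. We observe the queue at time $t_{M+1}$.

Klimov's rule serves the job of least rank, which is the least achievable expected service time per departure. Suppose that at time $t_k$ job $k-1$ has $x_{k-1}$ regular units left. Its rank is at most $2x_{k-1}$. The rank of job $k$ is between $3x_{k-1}$ and $4x_{k-1}$, and every pending repair has rank at least $7x_{k-1}$.

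The rule therefore finishes the regular service of job $k-1$, and then serves job $k$ until $x_k$ units are left. The situation repeats at $t_{k+1}$, and no repair is ever started. The final queue length is $1$ plus a binomial$(M,1/2)$ variable. A policy that ignores job $0$ can finish job $k$ within $[t_k,t_{k+1})$, so it surely ends with one job. Lindermayr et al. (2026) prove a similar lower bound for deterministic operations.

Each time, the rule serves an old job because its rank has improved, and so passes a delay on to a newer job. Never crediting an improved rank is no remedy, since it can leave one nearly finished job at every scale. Our policy credits an improvement only when the job in service has no waiting competitor.

## 3. Ranks and residual work

Let class $i$ have holding cost $h_i\in(0,1]$, and put $h_\dagger=0$. *Unit costs* means $h_i=1$ for all $i$. Let $\sigma$ be the absorption time of a trajectory $X$. The *rank* of class $i$ is
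$$y_i=\inf_\tau\frac{E_i\tau}{h_i-E_ih_{X(\tau)}}.$$
The infimum is over stopping times $1\le\tau\le\sigma$ that make the denominator positive. The numbers $1/y_i$ are Klimov's indices. We have $1\le y_i<\infty$, and we put $Y=\max_iy_i$.

For $r>0$, the *$r$-work* of a trajectory is
$$T(r)=\min\{n\ge0:\ X(n)=\dagger\ \text{ or }\ y_{X(n)}>r\}.$$
Put $w_i(r)=E_iT(r)$ and $p_i(r)=h_i-E_ih_{X(T(r))}$. With unit costs, $p_i(r)$ is the probability that the job departs at the end of its $r$-work.

**LEMMA 1.** (a) $w_i(r)\le r\,p_i(r)\le r$. (b) $\int_0^\infty w_i(r)r^{-2}\,dr=h_i$.

**PROOF.** Let $f_i(r)$ be the maximum of $r(h_i-E_ih_{X(\tau)})-E_i\tau$ over stopping times $0\le\tau\le\sigma$. This is a finite optimal stopping problem, so $f_i$ is continuous. The best value with $\tau\ge1$ is positive, zero or negative according as $r$ is greater than, equal to or less than $y_i$. Hence $T(r)$ is optimal, and $f_i=rp_i-w_i\ge0$. This proves (a).

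Between consecutive ranks, $p_i$ and $w_i$ are constant, so $(f_i/r)'=w_i/r^2$. The function $f_i(r)/r$ vanishes for $r<1$ and tends to $h_i$. This proves (b). □

### 3.1. Grades

Fix $\varepsilon\in(0,1]$, and put
$$\delta=\varepsilon/6,\qquad \rho=1+\delta,\qquad \mathcal D=\{1,\rho,\rho^2,\dots\}.$$
The *grade* $g_i$ of class $i$ is the least $r\in\mathcal D$ with $r\ge y_i$. Thus $y_i\ge g_i/2$. From now on $r$, $r'$ and $m$ range over $\mathcal D$. The *mass* of a trajectory is
$$\xi=\delta\sum_{r}T(r)/r .$$

**LEMMA 2.** For every initial class $i$ and integer $k\ge1$:

(a) $h_i\le E_i\xi\le\rho h_i$ and $E_i\xi^k\le k!\,\rho^kh_i$.

(b) $E_iT(m)^k\le k!\,m^{k-1}E_iT(m)$.

(c) With unit costs, $E_i\min(\sigma/\ell,1)\ge1/4$ whenever $0<\ell\le g_i$.

**PROOF.** The function $w_i$ is nondecreasing and vanishes below $1$. The integral of $z^{-2}$ is $\delta/r$ over $[r/\rho,r]$ and $\delta/(\rho r)$ over $[r,\rho r]$. Lemma 1(b) now gives the bounds on $E_i\xi$.

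Suppose $c_n\ge0$ is adapted to the trajectory, and $\sum_{n'\ge n}c_{n'}$ has conditional mean at most $\mu$ at each step $n$. Then
$$E\Big(\sum_n c_n\Big)^k\le k!\,E\sum_{n_1\le\dots\le n_k}c_{n_1}\cdots c_{n_k}\le k!\,\mu^{k-1}E\sum_n c_n .$$
For (a), take $c_n=\rho/\max_{n'\le n}g_{X(n')}$ for $n<\sigma$, and $c_n=0$ afterwards. These terms sum to $\xi$. The sum from step $n$ on is at most the mass of the trajectory restarted at $n$, so $\mu=\rho$ works. For (b), take $c_n=1\{n<T(m)\}$ and $\mu=m$.

For (c), the definition of rank with $\tau=\min(\sigma,\lfloor z\rfloor)$ gives $P_i(\sigma\le z)\le z/y_i\le2z/\ell$. So the expectation is at least $\int_0^{1/2}(1-2z)\,dz=1/4$. □

### 3.2. An exponential order

**DEFINITION 2.** We write $U\preceq V$ if $Ee^{\lambda(U-V)}\le1$ for some $\lambda>0$ that depends only on $\varepsilon$.

By Jensen's inequality, $\lambda$ may be decreased. By the Cauchy–Schwarz inequality, two such relations may be added or chained. They may also be multiplied by a positive constant that depends only on $\varepsilon$.

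Given the history of an admissible policy up to time $t$, the unrevealed parts of the trajectories are independent Markov chains started from the current classes. For a job present at time $t$, let $\xi_j$ and $\sigma_j$ be the mass and length of its remaining trajectory. For a set $J$ of present jobs, let $h(J)$ be the sum of their holding costs.

**PROPOSITION 1.** Let $J$ be a set of present jobs determined by the history up to time $t$. Then
$$\sum_{j\in J}\xi_j\preceq(1+2\delta)\,h(J),\qquad h(J)\preceq\rho\sum_{j\in J}\xi_j. \tag{2}$$
Suppose also that costs are unit, and that each $\ell_j>0$ is determined by that history and is at most the grade of $j$. Then
$$|J|\preceq5\sum_{j\in J}\min(\sigma_j/\ell_j,1). \tag{3}$$

**PROOF.** By conditional independence it suffices to treat one job. For small $\lambda$, Lemma 2(a) gives
$$E_ie^{\lambda\xi}\le1+\frac{h_i\lambda\rho}{1-\lambda\rho}\le e^{\lambda(1+2\delta)h_i},\qquad E_ie^{-\lambda\rho\xi}\le1-\lambda\rho h_i+\lambda^2\rho^4h_i\le e^{-\lambda h_i}.$$
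Likewise, Lemma 2(c) gives $E_ie^{-5\lambda\min(\sigma/\ell,1)}\le1-5\lambda/4+25\lambda^2/2\le e^{-\lambda}$. □

## 4. Sample-path conservation laws

### 4.1. Label policies

Each present job has a *label* in $\mathcal D$, and is either *waiting* or on a *stack*. A new job is waiting, and its label is its grade. In each slot, policy $\mathcal R$ acts as follows.

> **Step 1.** If a waiting job has a label strictly smaller than every label on the stack, push a waiting job of smallest label.
>
> **Step 2.** Serve the top job of the stack, if there is one. If it departs, remove it.
>
> **Step 3.** If the served job remains and its new grade exceeds its label, make it waiting, with the new grade as its label.
>
> **Step 4 (reset).** If the served job is still on the stack, let its *ceiling* be the label of the job beneath it, or $\infty$ if there is none. If no waiting job has a label below the ceiling, set the label of the served job equal to its grade.

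Jobs released at the end of the slot are added after Step 4. Policy $\mathcal L$ omits Step 4. Both policies are online and nonidling, and both have the following properties.

- Labels strictly decrease up the stack, and the job served has the smallest label present.
- A label is at least the grade of its job, with equality for waiting jobs.
- A label changes only when its job is served, and then it becomes the new grade. It can fall only through a reset.

In particular, the stack holds at most $2+\log_\rho Y$ jobs.

### 4.2. The laws

Fix a time $t$ and an admissible policy $u$. Let $U$ be the set of jobs present under $u$ at time $t$. A superscript $u$ refers to the remaining trajectories under $u$. Quantities without a superscript refer to the label policy. We use the following notation.

- $A_r[s,v)$ is the total $r$-work, measured from release, of the jobs with $s\le a_j<v$.
- $b_r(v)$ is the total remaining $r$-work at time $v$ of the jobs released before $v$ whose label is at most $r$.
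- $Q_r=b_r(t)+A_r[t,t+1)$ is the remaining $r$-work of all jobs with label at most $r$ at time $t$.
- $Q_r^u=\sum_{j\in U}T_j^u(r)$ is the remaining $r$-work under $u$.
- $s_r(v)$ is the least $s\le v$ such that a job with label at most $r$ is served in every slot $s,\dots,v-1$. We write $s_r=s_r(t)$, which is nonincreasing in $r$.
- $I_r(s)=\max_{s\le v\le t}\big(v-s-A_r[s,v)\big)\ge0$. It depends only on jobs released at or after $s$.

**THEOREM 1 (SAMPLE-PATH CONSERVATION LAWS).** Under $\mathcal R$ or $\mathcal L$, for $s\le t$:

(a) If $s\ge s_r$, then $Q_r=b_r(s)+A_r[s,t+1)-(t-s)$ and $\min_{s\le v\le t}b_r(v)=b_r(s)-I_r(s)$.

(b) If $b_r(s)>I_r(s)$, then $s\ge s_r$.

(c) If $s\ge s_r$, then $Q_r\le Q_r^u+b_r(s)-I_r(s)$.

**PROOF.** A job with label at most $r$ has positive $r$-work. It keeps a label at most $r$ exactly until that work is finished. So whenever such a job is present at time $v$, one is served, and
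$$b_r(v+1)=b_r(v)+A_r[v,v+1)-1.$$
Summing gives (a), and induction on $v$ gives (b).

Policy $u$ gives at most $t-v$ units of service to the jobs released in $[v,t]$. Hence $Q_r^u\ge A_r[v,t+1)-(t-v)$. With (a), this gives $Q_r-Q_r^u\le b_r(v)$ for every $v\in[s,t]$. Minimizing over $v$ proves (c). □

### 4.3. General holding costs

Let $H(t)$ and $H^u(t)$ be the total holding costs of the jobs present.

**THEOREM 2 (GENERAL HOLDING COSTS).** Let all holding costs lie in $(0,1]$. There is a constant $C$, depending only on $\varepsilon$, such that under $\mathcal L$, for every arrival sequence, $t$ and admissible $u$,
$$E\exp\Big(\frac{H(t)-(1+\varepsilon)H^u(t)}{C}-1-\log Y\Big)\le1 .$$

**PROOF.** Labels never fall under $\mathcal L$, so $b_r(s_r)=0$. By Theorem 1(c), $Q_r\le Q_r^u$ for all $r$. Let $J$ be the set of waiting jobs. Their labels equal their grades, so all their remaining $r$-work is counted in $Q_r$. By (2),
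$$h(J)\preceq\rho\sum_{j\in J}\xi_j\le\rho\delta\sum_r\frac{Q_r}{r}\le\rho\sum_{j\in U}\xi_j^u\preceq\rho(1+2\delta)H^u(t).$$
Finally, $\rho(1+2\delta)\le1+\varepsilon$, and the stack costs at most $2+\log_\rho Y$. □

## 5. A bound independent of the network

In this section costs are unit and the policy is $\mathcal R$.

**THEOREM 3 (APPROXIMATE SCHRAGE THEOREM).** There is a constant $C$, depending only on $\varepsilon$, such that for every network, arrival sequence, time $t$ and admissible policy $u$:

(a) $E\exp\big(N(t)/C-N^u(t)\big)\le1$.

(b) $E\exp\big((N(t)-(1+\varepsilon)N^u(t))/C-1-\log Y\big)\le1$.

Taking $\varepsilon=1$ gives an absolute constant in (a). Write $N=N(t)$ and $N^u=N^u(t)$. We first show that resets keep the stack comparable to $N^u$. We then bound the extra work that resets cause.

### 5.1. The height of the stack

Consider the stack just after Step 1 of slot $t$. Let its labels be $\ell_1>\dots>\ell_q$ from bottom to top, and put $\ell_0=\infty$. *Frame $a$* consists of the jobs with labels in $[\ell_a,\ell_{a-1})$. Every present job lies in a frame.

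**PROPOSITION 2.** $q\preceq(20+5/\delta)N^u$.

**PROOF.** *Anchors.* We claim that frame $a$ contains a job $j_a$ of grade at least $\ell_a$. Any waiting job in the frame will do, so suppose there is none. We show that the stack job of the frame has grade $\ell_a$.

This is clear if it has not been served since it was pushed, or if it was reset at its last service. Otherwise, at its last service some waiting job had a label in $[\ell_a,\ell_{a-1})$. That job cannot have been pushed since then, which is a contradiction.

*Windows.* Let $\tau_1$ be the start of the current busy period. For $a\ge2$, let $\tau_a-1$ be the last slot in which the stack job of frame $a-1$ was served. Then $\tau_1\le\dots\le\tau_q$.

For $a\ge2$, every job released before $\tau_a$ and still present has label at least $\ell_{a-1}$ from time $\tau_a$ on. Only smaller labels are served in $[\tau_a,t)$. Hence, for every $a\ge1$, the server spends all of $[\tau_a,t)$ on jobs released at or after $\tau_a$. The job $j_a$ is one of these jobs.

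*Charging.* Let $d_j$ be the positive part of the service that $j$ has received under $\mathcal R$ minus its service under $u$. Then $d_j=0$ unless $j\in U$. If $j_a\notin U$, then $u$ has given $j_a$ exactly $\sigma_{j_a}$ more units than $\mathcal R$ has. In total, $u$ has given the jobs released at or after $\tau_a$ no more service than $\mathcal R$ has. Therefore
$$\min(\sigma_{j_a}/\ell_a,1)\le1\{j_a\in U\}+\sum_{j\in U:\ a_j\ge\tau_a}\min(d_j/\ell_a,1). \tag{4}$$

Fix $j\in U$ and sum its terms in (4) over $a$. The largest $a$ with $\tau_a\le a_j$ contributes at most $1$. For each smaller $a$ we have $a_j\ge\tau_{a+1}$. So $\mathcal R$ has served $j$ only in grades at most $\ell_a/\rho$, and $d_j\le T_j^u(\ell_a/\rho)$. These terms sum to at most $\xi_j^u/\delta$. By (3) and (2),
$$q\preceq5\Big(2N^u+\delta^{-1}\sum_{j\in U}\xi_j^u\Big)\preceq5\Big(2+\frac{1+2\delta}{\delta}\Big)N^u.\qquad\square$$

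### 5.2. Drops

Put
$$c=\sum_{k\ge0}\rho^{-k/2},\qquad \eta=\delta/2,\qquad K=6c/\eta,\qquad x_{m,r}=\lfloor K\sqrt{mr}\rfloor .$$

**DEFINITION 3 (DROPS).** Let $m\le r$. A time $s\le t$ is an *$(m,r)$-drop* if both of the following hold:

- The job $R$ served in slot $s-1$ had label greater than $m$ at time $s-1$, and has label at most $m$ at time $s$.
- Every other job released before $s$ and present at $s$ has label greater than $r$.

Let $B$ be the remaining $m$-work of $R$ at time $s$. The *value* of the drop is $V=B-I_r(s)$. The drop is *terminal* if $R$ departs at the end of these $B$ steps. It is *eligible* if there is no terminal $(m,r)$-drop in $[s_r(s),s)$.

At time $s-1$ no job has label at most $m$, so the $m$-work of every earlier $(m,r)$-drop is finished by then. It follows that the history up to time $s$ determines whether $s$ is an eligible $(m,r)$-drop.

Put $\gamma(s,m,r)=(V-x_{m,r})^+/r$ if $s$ is an eligible $(m,r)$-drop, and $\gamma(s,m,r)=0$ otherwise. Let $\gamma(s,r)=\max_{m\le r}\gamma(s,m,r)$. The *overshoot* is
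$$Z=\sup\sum_r\gamma(\pi(r),r),$$
where the supremum is over nonincreasing maps $\pi:\mathcal D\to\{0,\dots,t\}$.

**PROPOSITION 3.** There is a set $J$ of waiting jobs, determined by the history up to time $t$, such that $N\le|J|+2q$ and
$$\sum_{j\in J}\xi_j\le\sum_{j\in U}\xi_j^u+\delta cKq+\delta Z .$$

**PROOF.** Fix a frame $a$. Let $m=m_a$ be the least $r\in[\ell_a,\ell_{a-1})$ with $b_r(s_r)>0$. For smaller $r$ in this range, or for all of them if $m_a$ does not exist, Theorem 1(c) gives $Q_r\le Q_r^u$. Also $Q_r=0$ for $r<\ell_q$.

Suppose $m$ exists, and let $s=s_m$. No label at most $m$ is present at time $s-1$. So the job $R_a$ served in slot $s-1$ is reset to a label at most $m$. We use the following observation twice.

(∗) Let $r\ge\ell_a$. Suppose a reset occurs in slot $s'-1$, where $s_r\le s'\le t$, and its ceiling exceeds $r$. Then every other job present at the end of that slot has label at least $\ell_{a-1}$.

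Indeed, all those labels are at least the ceiling. If the ceiling is finite, it is the label of a stack job that is not served in $[s',t)$. It is therefore one of $\ell_1,\dots,\ell_{a-1}$.

By (∗), $s$ is an $(m,r)$-drop for every $r\in[m,\ell_{a-1})$. Fix such an $r$, and let $Q_r'$ be $Q_r$ minus the contribution of $R_a$. There are two cases.

*Case 1: the drop $s$ is eligible.* Put $\pi(r)=s$. At time $s$, job $R_a$ has $r$-work $b_r(s)$. It is served at most $B$ times in $[s,t)$, because only labels at most $m$ are served there. So it contributes at least $b_r(s)-B$ to $Q_r$. Theorem 1(c) gives $Q_r'\le Q_r^u+B-I_r(s)$.

*Case 2: the drop $s$ is not eligible.* Let $\pi(r)$ be the first terminal $(m,r)$-drop in $[s_r,s)$. That drop is eligible. Since it is terminal, its $m$-work equals $b_r(\pi(r))$. By Theorem 1(c), $Q_r-Q_r^u$ is at most its value.

In both cases
$$Q_r'/r\le Q_r^u/r+K\sqrt{m/r}+\gamma(\pi(r),r). \tag{5}$$

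We check that $\pi$ is nonincreasing where it is defined. Let $m\le r<r'<\ell_{a-1}$. In Case 1, $\pi(r')\le s=\pi(r)$. In Case 2, (∗) shows that $\pi(r)$ is also a terminal $(m,r')$-drop. It lies in $[s_{r'},s)$, so $\pi(r')\le\pi(r)$. If instead $r'$ belongs to the range of a frame $a'<a$, then $\pi(r')\le s_{m_{a'}}\le s_r\le\pi(r)$. Thus $\pi$ extends to a nonincreasing map on $\mathcal D$.

Let $J$ consist of the waiting jobs other than the jobs $R_a$. Then $N\le|J|+2q$. The remaining $r$-work of $J$ is at most $Q_r$, and at most $Q_r'$ where that is defined. Sum the bounds over $r$ and multiply by $\delta$. The middle terms of (5) sum to at most $cK$ per frame. □

### 5.3. The overshoot

A large value at a drop requires a job of small grade to survive for a long time. This is unlikely at any one drop, but the number of drops is unbounded, so a union bound fails. We instead compare each such outcome with outcomes in which the job departs soon after crossing the threshold. Those outcomes leave work in the system at time $t$, and for each pair $(m,r)$ they can occur at only one drop. Put $\Lambda=\sum_rQ_r/r$.

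**PROPOSITION 4.** With $\lambda=\delta/16$, we have $Ee^{\lambda(Z-\eta\Lambda)}\le1$.

**PROOF.** By monotone convergence it suffices to restrict all scales to $r\le r_{\max}$, for an arbitrary $r_{\max}\in\mathcal D$. Let $Z_r(s)$ be the maximum of $\sum_{r'\ge r}\gamma(\pi(r'),r')$ over nonincreasing maps $\pi$ with values at most $s$. Put $Z_r=Z_r(t)$ and $\Lambda_r=\sum_{r'\ge r}Q_{r'}/r'$. We prove that
$$Ee^{\lambda(Z_r-\eta\Lambda_r)}\le Ee^{\lambda(Z_{\rho r}-\eta\Lambda_{\rho r})}. \tag{6}$$
The right side equals $1$ when $r=r_{\max}$, so (6) suffices.

Fix $r$, and put
$$\Phi_s=e^{\lambda(Z_{\rho r}(s)-\eta\Lambda_r)},\qquad \Phi=\Phi_t\ge\Phi_s .$$
Since $Z_r=\max_s[\gamma(s,r)+Z_{\rho r}(s)]$,
$$e^{\lambda(Z_r-\eta\Lambda_r)}\le\Phi+\sum_{m\le r}\sum_{s\le t}\Phi_s\big(e^{\lambda\gamma(s,m,r)}-1\big). \tag{7}$$
Let $G_{s,m}$ be the event that $s$ is an eligible terminal $(m,r)$-drop with value greater than $x_{m,r}$. We claim that
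$$E\big[\Phi_s(e^{\lambda\gamma(s,m,r)}-1)\big]\le6\lambda\,\frac mr\,E\big[\Phi_s;\,G_{s,m}\big]. \tag{8}$$

*Conditioning.* Condition on a history up to time $s$ for which $s$ is an eligible $(m,r)$-drop, with job $R$. Condition also on the trajectories of all other jobs. This fixes $n^*=I_r(s)+x_{m,r}$. Finally, condition on the next $n^*$ transitions of $R$. Both sides of (8) vanish unless $B>n^*$, so assume that $B>n^*$.

What remains random is the continuation of $R$, a Markov chain started in a class of grade at most $m$. For the rest of the proof of (8), $T(\cdot)$ refers to this continuation, and $S=T(m)$. Then $\gamma(s,m,r)=S/r$. The event $G_{s,m}$ says that the continuation departs at step $S$.

*Stability of $\Phi_s$.* We have $b_r(s)\ge B>I_r(s)$. By Theorem 1(b), $s\ge s_r\ge s_{r'}$ for all $r'\ge r$, whatever the continuation is. By Theorem 1(a), $Q_{r'}$ is therefore a constant plus $T(r')$.

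Now consider a term $\gamma(s',m',r')$ with $s'\le s$ and $r'>r$. Whether $s'$ is an eligible $(m',r')$-drop is already fixed. Its value can depend on the continuation in only two ways.

- If $R$ is the job of that drop, its $m'$-work is either constant or a constant plus $T(m')$, where $T(m')\le T(r')$. In this case $I_{r'}(s')$ is fixed.
- If $R$ was released at or after $s'$, the continuation adds at most $T(r')$ to the sums $A_{r'}[s',v)$. So it lowers $I_{r'}(s')$ by at most $T(r')$.

In either case, the term lies between a constant and that constant plus $T(r')/r'$. Taking maxima, and using $\eta\le1$, we obtain a constant $\Phi^\circ>0$ such that
$$\Big|\log\frac{\Phi_s}{\Phi^\circ}\Big|\le\lambda\sum_{r'\ge m}\frac{T(r')}{r'}\le\frac{S}{8m}+\frac{\xi'}{16}. \tag{9}$$
Here $\xi'$ is the mass of the trajectory after step $S$, which is zero if the job departs at that step. The second inequality uses $\sum_{r'\ge m}1/r'=\rho/(\delta m)$ and $\rho\le2$.

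*Comparison.* By Lemma 2(a), $e^{\xi'/16}$ has conditional mean at most $8/7$ given the first $S$ steps. Also $e^{\lambda S/r}-1\le(\lambda S/r)e^{S/(16m)}$. By Lemma 2(b),
$$E\big[Se^{S/(4m)}\big]\le ES\sum_{k\ge0}(k+1)4^{-k}=\tfrac{16}{9}\,ES .$$
So the conditional expectation on the left of (8) is at most $\frac{128}{63}\Phi^\circ\lambda\,ES/r$.

By Lemma 1(a), $G_{s,m}$ has conditional probability at least $ES/m$. By Markov's inequality, $P(S>2m)\le ES/(2m)$. On $G_{s,m}\cap\{S\le2m\}$, (9) gives $\Phi_s\ge\Phi^\circ e^{-1/4}$. So the conditional expectation of $\Phi_s1_{G_{s,m}}$ is at least $\Phi^\circ e^{-1/4}ES/(2m)$. Since $\frac{128}{63}\cdot2e^{1/4}<6$, inequality (8) follows.

*Summation.* On $G_{s,m}$, Theorem 1(b) gives $s\ge s_r$. Hence $s$ is the first terminal $(m,r)$-drop in $[s_r,t]$. So for fixed $m$ the events $G_{s,m}$ are disjoint. On each of them, Theorem 1(a) gives $Q_r\ge x_{m,r}+1>K\sqrt{mr}$. By (8), the double sum in (7) has mean at most
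$$6\lambda\sum_{m\le r}\frac mr\,E\Big[\Phi\,\frac{Q_r}{K\sqrt{mr}}\Big]\le\lambda\eta\,E\Big[\Phi\,\frac{Q_r}{r}\Big].$$
The left side of (6) is therefore at most $E[\Phi(1+\lambda\eta Q_r/r)]\le E[\Phi e^{\lambda\eta Q_r/r}]$. This is the right side of (6). □

### 5.4. Proof of Theorem 3

The quantity $\delta\Lambda$ is at most the total mass of the jobs present under $\mathcal R$. By Proposition 4 and (2),
$$\delta Z\preceq\eta\delta\Lambda\preceq\eta(1+2\delta)N .$$
By Proposition 3 and (2),
$$N-2q\le|J|\preceq\rho\sum_{j\in J}\xi_j\preceq\rho(1+2\delta)N^u+\rho\delta cKq+\rho\eta(1+2\delta)N .$$
Since $\delta\le1/6$, we have $\rho\eta(1+2\delta)\le\delta$ and $\rho(1+2\delta)/(1-\delta)\le1+6\delta$. Hence
$$N\preceq(1+\varepsilon)N^u+C'q,$$
where $C'$ depends only on $\varepsilon$.

Proposition 2 now gives $N\preceq C''N^u$. Decreasing the exponent $\lambda$ to at most $1/C''$, and taking $C=1/\lambda$, proves (a). The bound $q\le2+\log_\rho Y$ gives (b) in the same way. □

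## 6. Consequences and limits

Costs are unit throughout this section.

### 6.1. Criteria other than the mean

**COROLLARY 1.** With $C$ as in Theorem 3, policy $\mathcal R$ satisfies the following for every arrival sequence and every admissible $u$.

(a) *Tails.* For $k,x\ge0$,
$$P\{N(t)>C(k+x)\}\le P\{N^u(t)>k\}+e^{-x}.$$

(b) *Moments.* For every integer $p\ge1$,
$$\|N(t)\|_p\le C(p+1)\|N^u(t)\|_p .$$

(c) *Peaks.* For every integer $T\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$N(t)\le C\big(N^u(t)+\log(T/\alpha)\big)\quad\text{for all }t<T .$$

**PROOF.** Put $F=N(t)/C-N^u(t)$, so that $Ee^F\le1$. Parts (a) and (c) follow from Markov's inequality and a union bound.

For (b), note that $F\ge0$ when $N^u(t)=0$. Hence
$$E(e^F-1)^+\le E(1-e^F)^+\le P\{N^u(t)>0\}\le EN^u(t)^p .$$
Since $(F^+)^p\le p!\,(e^F-1)^+$, we get $\|F^+\|_p\le p\|N^u(t)\|_p$. Finally, $N(t)\le C(N^u(t)+F^+)$. □

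In (a) and (b), the competitor may be chosen separately for each time, threshold and exponent.

### 6.2. Static priorities

By Jensen's inequality, (1) implies $EN(t)\le C\,EN^u(t)$. The next result rules out every static-priority policy, however its strict order on the classes is chosen from the network.

**THEOREM 4 (FAILURE OF STATIC PRIORITIES).** For every integer $M\ge2$ there is a network with the following property. Every static-priority policy has an arrival sequence, a time $t$ and an admissible $u$ with
$$EN(t)\ge\frac M4\max\{1,EN^u(t)\}.$$

**PROOF.** Let $n=M^2$ and $p=1/M$. The *scales* are the first $L$ positive powers of $4n^2$, with $L$ large. For each scale $y$ there is a class $G_y$, whose jobs depart with probability $1/y$ per service and otherwise stay in $G_y$.

For scales $x<e<d$, *type* $(x,e,d)$ is a deterministic path of $d$ head classes followed by $x$ tail classes. After the tail, the job enters $G_e$ with probability $p$, and otherwise departs. Suppose some priority order has no such arrival sequence. We derive two facts about it.

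(i) *If $d<y$, every head class of type $(x,e,d)$ is above $G_y$.* Otherwise, release a $G_y$ job at time $0$, and $n$ jobs of this type at times $0,2d,4d,\dots$. Let $t=2nd$. With probability at least $1/2$ the $G_y$ job needs more than $t$ services. It then blocks all $n$ jobs, so $EN\ge n/2$. Serving only heads and tails gives $EN^u\le1+pn$.

(ii) *If $y<d$, some head class of type $(x,e,d)$ is below $G_y$.* Otherwise, release one job of this type and $n$ jobs of class $G_y$ at time $0$. Let $t=d$. Then $N=n+1$. Serving the $G_y$ jobs first gives $EN^u\le1+n\cdot ny/d\le2$.

Color a quadruple of scales $x<y<e<d$ red if all tail classes of type $(x,e,d)$ are above $G_y$, and blue otherwise. For large $L$, Ramsey's theorem gives $4n+4$ scales whose quadruples all have one color. We use only these scales below.

*Blue case.* Choose $d_1>e_1>y_1>d_2>\dots>y_n>x$. Release job $k$, of type $(x,e_k,d_k)$, at time $t_k$, where $t_1=0$ and $t_{k+1}=t_k+d_k$. Job $l$ is in its head throughout $[t_l,t_{l+1})$. For $k<l$, that head is above $G_{y_k}$ by (i), and hence above some tail class of job $k$. So $N(t_{n+1})=n$.

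Now serve heads and tails in order of arrival, ignoring the classes $G_e$. This finishes the tails of the first $n-1$ jobs by time $t_{n+1}$, so $EN^u\le1+pn$. This is a contradiction.

*Red case.* Choose scales with $d_0>e_0$ and
$$x_{k+1}<e_{k+1}<x_k<y_k<d_{k+1}<e_k\qquad(0\le k<n).$$
Job $k$ has type $(x_k,e_k,d_k)$. Job $0$ is released at time $0$, at the start of its tail. Job $k\ge1$ is released at $t_k$, where $t_1=0$ and $t_{k+1}=t_k+x_{k-1}+d_k$.

By the color and (ii), job $k$ cannot finish its head while job $k-1$ is in its tail. By (i), no class $G_{e_l}$ with $l<k$ is served while job $k$ is in its head. By induction, $[t_k,t_{k+1})$ is spent exactly on the tail of job $k-1$ and the head of job $k$. Hence $EN(t_{n+1})\ge pn=M$.

Let $u$ serve only job $k$ in $[t_k,t_{k+1})$. It has at least $x_{k-1}/2$ slots for the class $G_{e_k}$. So job $k$ remains with probability at most $2e_k/x_{k-1}\le1/n$, and $EN^u\le2$. This is again a contradiction. □

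### 6.3. The additive terms

**PROPOSITION 5.** Consider the one-class network in which a served job departs with probability $1/2$, with $n$ jobs released at time $0$. For every admissible policy there is an admissible $u$ with
$$P\{N(n^2)=n,\ N^u(n^2)\le1\}\ge2^{-n^2-n}/n .$$

**PROOF.** Fix the policy's random choices. Let $k_j$ be the service that job $j$ would receive in $n^2$ slots if no job departed. With probability at least $2^{-n^2-n}$, every job $j$ has size exactly $k_j+1$, and then $N(n^2)=n$.

Let $j^*$ maximize $k_j$. On this event the other jobs have total size at most $(n-1)n+n-1<n^2$. Let $u$ serve all jobs except the most likely value of $j^*$. □

**PROPOSITION 6.** For every integer $M\ge1$ there is a network with $Y\le2\cdot10^{M-1}$ and the following property. Every online policy has an arrival sequence, a time $t$ and an admissible $u$ with
$$EN(t)-(1+\varepsilon)EN^u(t)\ge(1-5\varepsilon)M/4 .$$

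**PROOF.** Round $k=1,\dots,M$ lasts $\theta_kd$ slots, where $d=10^{M-k}$ and the $\theta_k$ are independent and uniform on $\{1,2\}$. Two jobs arrive at its start. One has size $2d$. The other has size $d$ or $3d$ with equal probability, and which it is becomes known after $d$ services. Let $t$ be the end of the last round. The rounds after round $k$ last less than $d/4$ in total.

During the first $d$ slots of a round, an online policy knows neither $\theta_k$ nor the random size. If it gives the random job at least $d/2$ of these slots, only that job can finish by time $t$, and only if its size is $d$. Otherwise neither job finishes when $\theta_k=1$, and at most one finishes when $\theta_k=2$. So at most $1/2$ of a job per round finishes in expectation.

A policy that knows $\theta_k$ serves the random job when $\theta_k=1$ and the other job when $\theta_k=2$. It finishes $3/4$ of a job per round in expectation. Averaged over the $\theta_k$, we have $EN\ge3M/2$ and $EN^u=5M/4$. Some choice of the $\theta_k$ gives the claim. □

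**REMARK.** Theorem 3(a) does not extend to arbitrary holding costs. It would give a constant competitive ratio for weighted flow time with known sizes. This is impossible for deterministic policies (Bansal and Chan 2009) and for randomized ones (Lindermayr 2026).

## 7. Conclusions

The identity that certifies an index rule in expectation also compares queues on sample paths, once the residual work of each job is treated as a random variable. In the discrete-time Klimov network this gives Schrage's theorem up to a constant factor and an exponentially small failure probability. No assumption on the exogenous arrivals is needed.

The constant from our proof is large, and we have not optimized it. The best possible failure probability lies between the $e^{-x}$ of Theorem 3 and the $e^{-O(x^2)}$ of Proposition 5, and we do not know which is closer. We also do not know whether a similar theorem holds for branching jobs, when each family of descendants is counted once and the scheduler chooses the order within it.
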